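# Limits of robustness of Laplace-based Crank–Nicolson algorithms for skewed concentrating posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a posterior concentrates at a point as the noise variance $1/n$ tends to zero. Under standard assumptions, the preconditioned Crank–Nicolson (pCN) algorithm built on the Laplace approximation is known to keep a robust acceptance rate and jump distance. We determine, in fixed dimension, how much of this robustness is left for the spectral gap. Stepsizes are scalar and independent of the state, but may be tuned to the target and to $n$. If the potential has a nonzero third derivative at its nondegenerate minimizer, then the gap is exponentially small for a fixed stepsize. It is $\mathcal O(n^{-\beta_k}\log n)$, with $\beta_k=2^{k-1}/(3^k-2^k)$, for every mixture of $k$ stepsizes, and at most $(\log\frac32+o(1))/\log\log n$ for every stepsize distribution. No Gaussian reference measure that is asymptotically equivalent to the Laplace approximation restores robustness. The last two bounds are sharp, including the constant $\log\frac32$, under three further conditions: bounded Hessians, a single critical point, and a radial growth condition that makes the tails lighter than those of the Laplace approximation.

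**Classification.** Primary: 65C40; Secondary: 60J22, 62F15, 65C05.

## 1 Introduction

Precise data make a Bayesian posterior narrow, and a Markov chain that is to sample it has to adapt to its shape. A standard model for this situation is the sequence of measures
$$
\pi_n(\mathrm dx)=\frac1{Z_n}\exp(-nU(x))\,\pi_0(\mathrm dx),\qquad n\in\mathbb N,
$$
on $\mathbb R^d$, with prior $\pi_0$ and potential $U\ge0$. For large $n$ a regular posterior is close to its Laplace approximation $\mathcal L_n=\mathrm N(x_n,C_n)$, where $x_n$ is the posterior mode and $C_n^{-1}$ is the Hessian of the negative log-density at $x_n$. Under suitable assumptions their Hellinger distance is $\mathcal O(n^{-1/2})$ [16].

Rudolf and Sprungk [14] analyzed two Metropolis–Hastings (MH) proposals that use this approximation, the Hessian-based random walk $\mathrm N(x,s^2C_n)$ and the *modified pCN proposal*
$$
\mathrm N\big(x_n+\sqrt{1-s^2}\,(x-x_n),\,s^2C_n\big),\qquad s\in(0,1].
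$$
The second is the pCN proposal [5] with $\mathcal L_n$ as reference measure; see also [11, 18]. They introduced four notions of robustness as $n\to\infty$. For Gaussian targets they proved the strongest, a robust spectral gap. For non-Gaussian targets they proved the two weakest, which concern the average acceptance rate and the normalized jump distance. For the modified pCN proposal the acceptance rate even tends to one. Robustness of the autocorrelation time and of the spectral gap remained undecided for non-Gaussian targets.

Later work gives positive answers in special cases. For smooth, strongly convex potentials, the bounds of Andrieu, Lee, Power and Wang [1] yield a robust gap for the random walk. Spectral gaps of pCN algorithms are established in [1, 8, 9], under conditions on the density of the target with respect to the reference measure, such as log-concavity or quasiconcavity. The closest result is due to Egéa, Gu, Rudolf and Sprungk [6, Theorem 4.4]. They show that the gap of the Laplace-based independence sampler, which is the case $s=1$, tends to one. Their hypothesis is that the unnormalized Laplace density dominates the unnormalized posterior density outside shrinking neighborhoods of the modes.

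On the negative side, it is classical that a proposal with too light tails destroys the gap of an independence sampler [10], and that small acceptance probabilities force a small gap [13]. Brown and Jones [4] apply the latter principle to concentrating targets. A common protection against a badly chosen stepsize is to draw it at random in each iteration. This was suggested for pCN in [5] and has recently been analyzed for other MH algorithms in [7, 12]. We therefore ask for the largest spectral gap that any distribution of stepsizes can achieve.

**Contributions.** Call the posteriors *skewed* if $\nabla^3U(x_\star)\neq0$, where $x_\star=\lim_n x_n$ is a nondegenerate minimizer of $U$. This is the generic case. The stepsize distribution may depend on $n$, $U$ and $\pi_0$, but not on the current state. We prove two main results.

1. **Obstruction result.** For skewed posteriors, the modified pCN algorithm with a fixed stepsize has an exponentially small gap. No sequence of stepsize distributions gives a robust gap, or a robust autocorrelation time for all smooth compactly supported functions. The same holds for all Gaussian reference measures whose Hellinger distance to $\mathcal L_n$ tends to zero. Only local assumptions at $x_\star$ are needed.

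2. **Optimal rate result.** Assume also that the Hessians of $U$ and $\log\pi_0$ are bounded, that $x_\star$ is the only critical point of $U$, and that $U$ satisfies a radial growth condition. Then the best achievable gap is as follows.

| Stepsizes | Best spectral gap |
|---|---|
| one | $\asymp n^{-1}\log n$ |
| two | $\asymp n^{-2/5}\log n$ |
| $k$, fixed | $\asymp n^{-2^{k-1}/(3^k-2^k)}\log n$ |
| arbitrary distribution | $\sim \log(3/2)/\log\log n$ |

The upper bounds in the table need only the local assumptions. The constant $\log\frac32$ depends neither on the target nor on the dimension.

The following picture guides the proofs. On one side of the mode, a skewed posterior decays more slowly than $\mathcal L_n$. At distance $r$ from the mode on that side, a step changes the log-density appreciably only if $ns^2\gtrsim r^{-2}$. It has a fair chance of acceptance only if $ns^2\lesssim r^{-3}$. In the variable $\log\log(ns^2)$, each of these windows has length $\log\frac32$. As $r$ varies, they sweep out an interval of length about $\log\log n$, and the stepsize distribution has to give mass to all of them.

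**Implications and Limitations.** For skewed posteriors, the two notions of robustness proved for the modified pCN algorithm in [14] are the only two of the four that hold. Under our global assumptions the Hessian-based random walk does have a robust gap. Thus the algorithm that asymptotically never rejects has by far the smaller gap. The cause lies arbitrarily close to the mode, and light posterior tails do not remove it. In particular, the domination hypothesis of [6] fails for every skewed unimodal posterior, and so does the conclusion. On the positive side, the optimal rate result shows that exponential decay can be reduced to doubly logarithmic decay, essentially by making $\log\log(ns^2)$ uniformly distributed.

The regions that cause the small gap have little posterior mass. They matter for chains started there and for asymptotic variances, but a stationary run of moderate length will usually miss them. The dimension is fixed throughout. We do not treat state-dependent or matrix-valued stepsizes, or potentials with $\nabla^3U(x_\star)=0$.

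**Outline.** Section 2 fixes notation. Section 3 introduces the targets and kernels. The obstruction is proved in Section 4.1 and its sharpness in Section 4.2. Section 4.3 treats the random walk and linear quantities of interest. The appendix contains two known facts on reversible kernels, with proofs.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for operator norms, and $\pi(f)=\int f\,\mathrm d\pi$. Throughout, $\xi\sim\mathrm N(0,I)$. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $d$, $U$ and $\pi_0$. All statements about $\pi_n$ are meant for sufficiently large $n$, with a threshold that is uniform in the state, the stepsize and the reference measure.

**Metropolis–Hastings algorithms.** Let the proposal kernel $P$ be reversible with respect to a $\sigma$-finite measure $\nu$, and let the target $\pi$ have density $w$ with respect to $\nu$. The MH kernel is
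$$
K(x,\mathrm dy)=\alpha(x,y)P(x,\mathrm dy)+(1-a(x))\,\delta_x(\mathrm dy),
$$
where $\alpha(x,y)=1\wedge\frac{w(y)}{w(x)}$ and $a(x)=\int\alpha(x,y)P(x,\mathrm dy)$. It is $\pi$-reversible.

**Measures for performance.** The spectral gap $\mathrm{gap}(K)$ is one minus the norm of $K$ on the centered functions in $L^2_\pi$. The integrated autocorrelation time and the Dirichlet form are
$$
\tau_f(K)=1+2\sum_{j\ge1}\frac{\mathrm{Cov}_\pi(f,K^jf)}{\mathrm{Var}_\pi(f)},
$$
$$
\mathcal E(f)=\langle f,(I-K)f\rangle_\pi=\frac12\iint(f(x)-f(y))^2K(x,\mathrm dy)\pi(\mathrm dx).
$$
All kernels considered below are positive semi-definite by Lemma 16. Hence
$$
0\le\mathcal E(f)\le\pi(f^2),\qquad \mathrm{gap}(K)=\inf_{\mathrm{Var}_\pi(f)>0}\frac{\mathcal E(f)}{\mathrm{Var}_\pi(f)}.\tag{1}
$$
If $\tau_f<\infty$, then $\frac12(1+\tau_f)\mathrm{Var}_\pi(f)$ is the squared norm of $(I-K)^{-1/2}(f-\pi(f))$. The Cauchy–Schwarz inequality therefore gives
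$$
\mathrm{Cov}_\pi(f,g)^2\le\tfrac12(1+\tau_f)\,\mathrm{Var}_\pi(f)\,\mathcal E(g),\qquad g\in L^2_\pi.\tag{2}
$$
Finally, $f\ge0$ implies $Kf\ge(1-a)f$, so that
$$
\mathcal E(f)\le\pi(af^2)\qquad\text{for }f\ge0.\tag{3}
$$

## 3 Concepts, Targets and Kernels

### 3.1 Concentration Robustness and Skewed Posteriors

We use the two stronger notions of [14].

**Definition 1.** A sequence of $\pi_n$-reversible kernels $K_n$ has a *robust spectral gap* if $\liminf_n\mathrm{gap}(K_n)>0$. It has a *robust integrated autocorrelation time* if $\limsup_n\tau_f(K_n)<\infty$ for all nonconstant $f\in L^2_{\pi_0}$.

The prior is assumed to have a Lebesgue density, also written $\pi_0$. Put
$$
U_n=U-\tfrac1n\log\pi_0,\qquad x_n=\operatorname{argmin}U_n,\qquad H_n=\nabla^2U_n(x_n),\qquad C_n=\tfrac1nH_n^{-1}.
$$

**Assumption 2 (skewness).** The modes $x_n$ converge to a point $x_\star$ near which $U$ and $\log\pi_0$ are three times continuously differentiable. The matrix $H_\star=\nabla^2U(x_\star)$ is positive definite, and $\nabla^3U(x_\star)\ne0$.

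Since $\nabla U(x_n)=\frac1n\nabla\log\pi_0(x_n)$, it follows that $\nabla U(x_\star)=0$, that $|x_n-x_\star|=\mathcal O(1/n)$, and that $H_n\to H_\star$. The next assumption is not used for the upper bounds on the gap.

**Assumption 3 (global regularity).** The functions $U$ and $\log\pi_0$ belong to $C^2(\mathbb R^d)$ and have bounded Hessians. The point $x_\star$ is the only critical point of $U$, and
$$
\liminf_{|x|\to\infty}\frac{x^\top\nabla U(x)}{x^\top H_\star x}>1 .
$$

**Example 4.** Let $d=1$ and $\pi_0=\mathrm N(0,1)$. Suppose that $F(x)=2x-\arctan x$ is observed with Gaussian noise of variance $1/n$, and that the observed value is $1$. Then $U=\frac12(F-1)^2$ and $x_\star>0$. We have $1\le F'<2$ and $|F''|<\frac23$, and $FF''$ is bounded and nonnegative. So $U''=(F')^2+(F-1)F''$ is bounded and at least $\frac13$. Moreover, $U'''(x_\star)=3F'(x_\star)F''(x_\star)>0$, and $U'(x)/x\to4>H_\star$ as $|x|\to\infty$. Both assumptions hold, as do those of the non-Gaussian theorem of [14]. Products give examples in every dimension.

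### 3.2 Laplace-based Proposals with Random Stepsizes

We parametrize by the squared stepsize $h=s^2\in(0,1]$ and write $\varrho=\sqrt{1-h}$, so that $h/2\le1-\varrho\le h$. For a nondegenerate Gaussian measure $\mathcal G=\mathrm N(\bar x,\bar C)$, the proposal
$$
P_h(x,\cdot)=\mathrm N\big(\bar x+\varrho(x-\bar x),\,h\bar C\big)
$$
is $\mathcal G$-reversible. Let $K_{n,\mathcal G,h}$ be the associated MH kernel for $\pi_n$, with Dirichlet form $\mathcal E_h$ and acceptance function $a_h$. For a probability measure $\mu$ on $(0,1]$ set
$$
K_{n,\mathcal G,\mu}=\int K_{n,\mathcal G,h}\,\mu(\mathrm dh).
$$
The acceptance probability $\alpha$ does not depend on $h$, so this is also the MH kernel of the mixed proposal $\int P_h\,\mu(\mathrm dh)$. The auxiliary-variable and marginalized constructions of [7] thus coincide here.

Besides $\mathcal L_n$ we admit reference measures from the class
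$$
\mathcal N_n(\varepsilon)=\Big\{\mathrm N\big(x_n+C_n^{1/2}m,\;C_n^{1/2}\Sigma C_n^{1/2}\big):\ |m|\le\varepsilon,\ \|\Sigma^{-1}-I\|\le\varepsilon\Big\}.
$$

**Remark 5.** If $\sigma_1,\dots,\sigma_d$ are the eigenvalues of $\Sigma$, the Hellinger affinity between such a measure and $\mathcal L_n$ is
$$
\prod_{i=1}^d\Big(\frac{2\sqrt{\sigma_i}}{1+\sigma_i}\Big)^{1/2}\exp\Big(-\tfrac14m^\top(I+\Sigma)^{-1}m\Big).
$$
Hence Gaussian measures $\mathcal G_n$ satisfy $d_{\mathrm H}(\mathcal G_n,\mathcal L_n)\to0$ if and only if $\mathcal G_n\in\mathcal N_n(\varepsilon_n)$ for some $\varepsilon_n\to0$. Whenever $d_{\mathrm H}(\pi_n,\mathcal L_n)\to0$, this covers every Gaussian approximation of $\pi_n$ whose Hellinger error vanishes.

The best achievable gaps are
$$
\begin{aligned}
\Gamma_{n,k}&=\sup\{\mathrm{gap}(K_{n,\mathcal L_n,\mu}):\ \mu\text{ is supported on at most }k\text{ points}\},\\
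\Gamma_n(\varepsilon)&=\sup\{\mathrm{gap}(K_{n,\mathcal G,\mu}):\ \mathcal G\in\mathcal N_n(\varepsilon),\ \mu\text{ arbitrary}\}.
\end{aligned}
$$
In particular, $\Gamma_n(0)$ is the best gap for the Laplace approximation itself. We set
$$
\beta_k=\frac{2^{k-1}}{3^k-2^k}=\frac12\,\frac{(2/3)^k}{1-(2/3)^k}.
$$

## 4 Optimal Spectral Gaps of Laplace-based pCN Proposals

We first bound the gap from above, using one test function for each distance from the mode. We then construct stepsize distributions that match these bounds. Affine changes of variables preserve Dirichlet forms, variances and gaps, cf. [14, Appendix A], so both steps are carried out in standardized coordinates.

### 4.1 The obstruction caused by skewness

Let Assumption 2 hold and put $T_n(z)=x_n+C_n^{1/2}z$. In the variable $z$, a reference measure in $\mathcal N_n(\varepsilon)$ becomes $\mathrm N(m,\Sigma)$. The target, now written $\pi$, has density proportional to $e^{-W}$, where
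$$
W(z)=n\,[U_n(T_n(z))-U_n(x_n)],\qquad W(0)=0,\quad\nabla W(0)=0,\quad\nabla^2W(0)=I.
$$
A nonzero cubic form takes negative values. By continuity, there are a unit vector $v$ and constants $\kappa>0$ and $r_0\in(0,\frac13]$ such that, for $|z|\le4r_0\sqrt n$,
$$
\|\nabla^3W(z)\|\le\frac C{\sqrt n},\qquad\partial_v^3W(z)\le-\frac\kappa{\sqrt n},\qquad\tfrac12I\preceq\nabla^2W(z)\preceq2I.\tag{4}
$$
In particular $W(z)<|z|^2/2$ at $z=r_0\sqrt n\,v$, which rules out the domination hypothesis of [6] in the unimodal case.

Fix a smooth function $\chi:\mathbb R^d\to[0,1]$ that is supported in the unit ball and equals one on the ball of radius $\frac12$. For $r>0$ define
$$
R=r\sqrt n,\qquad f_r(z)=\chi\big(R(z-Rv)\big).
$$

**Proposition 6.** *Let Assumption 2 hold. There are constants $A\ge8$ and $L\ge1$ with the following property. If $\mathcal G\in\mathcal N_n(\varepsilon)$, $h\in(0,1]$ and $A\max\{\varepsilon,n^{-1/2}\}\le r\le r_0$, then*
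$$
\mathrm{Var}_\pi(f_r)\ge\big(1-3e^{-nr^2/16}\big)\,\pi(f_r^2)\ge\tfrac12\pi(f_r^2)
$$
*and*
$$
\mathcal E_h(f_r)\le\phi(nh,r)\,\pi(f_r^2),\qquad\phi(t,r):=\min\big\{1,\;Ltr^2,\;Le^{-tr^3/L}\big\}.
$$

*Proof.* The constants $c,C$ in this proof do not depend on $A$. Put $q=hR^2=nhr^2$ and $B=\{z:|z-Rv|\le1/R\}$. We have $R\ge A$ and $\varepsilon\le r/A$. In particular $|m|\le1$ and $\|\Sigma\|,\|\Sigma^{-1}\|\le2$.

*Variance.* By (4), $W\ge R^2/16$ on $B$, while $W\le1$ on the ball of the same radius around the origin. Thus $\pi(B)\le3e^{-R^2/16}\le\frac12$. The first claim follows from $\pi(f_r)^2\le\pi(B)\pi(f_r^2)$. Also, $|\nabla W|\le4R$ on $B$, so $W$ varies by at most $8$ there and $\pi(B)\le C\pi(f_r^2)$.

*Small steps.* From $z\in B$ the algorithm proposes
$$
Z'=y+\sqrt h\,\Sigma^{1/2}\xi,\qquad y=m+\varrho(z-m),
$$
and $\mathbb E|Z'-z|^2\le C(h^2R^2+h)$. The function $f_r$ is $CR$-Lipschitz and vanishes outside $B$. By reversibility,
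$$
\mathcal E_h(f_r)\le\int_B\mathbb E\big[(f_r(Z')-f_r(z))^2\big]\pi(\mathrm dz)\le C(q^2+q)\,\pi(f_r^2).
$$
Together with (1) this gives $\mathcal E_h(f_r)\le\min\{1,Cq\}\,\pi(f_r^2)$.

*Large steps.* The acceptance probability is $1\wedge e^{\Psi(z)-\Psi(Z')}$, where
$$
\Psi(z)=W(z)-\tfrac12(z-m)^\top\Sigma^{-1}(z-m).
$$
By (4), on the centered ball of radius $4R$ we have
$$
\|\nabla^2\Psi\|\le Cr,\qquad|\nabla\Psi|\le CrR.\tag{5}
$$
For $\sigma\in[0,1]$, Taylor's formula and (4) give
$$
\partial_v\Psi(\sigma Rv)\le-\frac{\kappa\sigma^2R^2}{2\sqrt n}+\varepsilon R+2\varepsilon\le rR\Big(-\frac{\kappa\sigma^2}2+\frac2A\Big).
$$
For $z\in B$ we have $|z-m-Rv|\le2$ and $|m+\sigma(z-m)-\sigma Rv|\le1$. Using (5) and $R\ge A$, we obtain
$$
\frac{\mathrm d}{\mathrm d\sigma}\Psi\big(m+\sigma(z-m)\big)\le R\,\partial_v\Psi(\sigma Rv)+CrR\le rR^2\Big(-\frac{\kappa\sigma^2}2+\frac CA\Big).
$$
Choose $A$ with $C/A\le\kappa/12$ and integrate over $[\varrho,1]$. Since $\int_\varrho^1\sigma^2\,\mathrm d\sigma\ge(1-\varrho)/3$,
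$$
\Psi(y)-\Psi(z)\ge\tfrac\kappa{12}(1-\varrho)rR^2\ge\tfrac\kappa{24}\,qr .
$$
By (5) there is a constant $\eta\in(0,1]$ such that $|Z'-y|\le\eta hR$ implies $|\Psi(Z')-\Psi(y)|\le\kappa qr/48$. The opposite event forces $|\xi|^2\ge\eta^2q/2$ and has probability at most $Ce^{-cq}$. As $r\le1$, it follows that
$$
a_h(z)\le e^{-\kappa qr/48}+Ce^{-cq}\le Ce^{-c\,nhr^3},\qquad z\in B.
$$
An application of (3) completes the proof. ∎

**Theorem 7 (Obstruction for skewed targets).** *Let Assumption 2 hold.*

1. *There is $\varepsilon_*>0$ such that $\mathrm{gap}(K_{n,\mathcal G,h})\le Ce^{-cnh}$ for all $\mathcal G\in\mathcal N_n(\varepsilon_*)$ and $h\in(0,1]$.*
2. *For each fixed $k$ we have $\Gamma_{n,k}=\mathcal O(n^{-\beta_k}\log n)$.*
3. *If $n^{-1/2}\le\varepsilon_n\to0$, then*
$$
\limsup_{n\to\infty}\ \Gamma_n(\varepsilon_n)\log\log(1/\varepsilon_n)\le\log\tfrac32 .
$$
*In particular, $\limsup_n\Gamma_n(0)\log\log n\le\log\frac32$.*
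4. *Let $\mathcal G_n\in\mathcal N_n(\varepsilon_n)$ with $\varepsilon_n\to0$, and let $\mu_n$ be arbitrary stepsize distributions. Then there is $f\in C_c^\infty(\mathbb R^d)$, independent of $n$, with $\limsup_n\tau_f(K_{n,\mathcal G_n,\mu_n})=\infty$.*

*Proof.* By (1), every $r$ that is admissible in Proposition 6 satisfies
$$
\mathrm{gap}(K_{n,\mathcal G,\mu})\le\big(1-3e^{-nr^2/16}\big)^{-1}\int\phi(nh,r)\,\mu(\mathrm dh),\tag{6}
$$
and the prefactor is at most $2$.

*First statement.* Take $r=r_0$ and $\varepsilon_*=r_0/A$.

*Second statement.* Let $\mu$ be supported on $t_1/n,\dots,t_k/n$, and suppose that the gap $\gamma$ is positive. Put $u=An^{-1/2}$. By (6), each $r\in[u,r_0]$ satisfies $\phi(t_j,r)\ge\gamma/2$ for some $j$. This implies $u_j\le r\le u_j'$, where
$$
u_j^2=\frac\gamma{2Lt_j},\qquad(u_j')^3=\frac{L\log(2L/\gamma)}{t_j}.
$$
Eliminating $t_j$ gives $u_j'=\psi(u_j)$ for the increasing function
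$$
\psi(r)=\Lambda\,(r/\Lambda)^{2/3},\qquad\Lambda=\frac{2L^2\log(2L/\gamma)}\gamma .
$$
Choose a minimal subcover of $[u,r_0]$ and number its $l\le k$ intervals from left to right. Then $u_1\le u\le\psi(u_1)$, $u_{j+1}\le\psi(u_j)$ and $r_0\le\psi(u_l)$. In particular $\psi(u)\ge u$, so the iterates $\psi^j(u)$ are nondecreasing. Hence
$$
r_0\le\psi^l(u)\le\psi^k(u)=\Lambda\,(An^{-1/2}/\Lambda)^{(2/3)^k},
$$
which means $\Lambda\ge cn^{\beta_k}$. If $\gamma\le n^{-\beta_k}$, there is nothing to prove. Otherwise $\log(2L/\gamma)\le C\log n$, and the definition of $\Lambda$ gives $\gamma\le Cn^{-\beta_k}\log n$.

*Third statement.* We average over $r$ with respect to the measure $\omega(\mathrm dr)=\mathrm dr/(r\log(1/r))$ on $(0,1)$. It satisfies $\omega([t^{-1/2},t^{-1/3}])=\log\frac32$ for $t>1$. For all $t>0$,
$$
\int_0^{t^{-1/2}}Ltr^2\,\frac{\mathrm dr}r+\int_{t^{-1/3}}^\infty Le^{-tr^3/L}\,\frac{\mathrm dr}r\le C .
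$$
For $t\le1$ the first range of integration contains $(0,1)$. So for fixed $\bar r\in(0,r_0]$ and every $t>0$,
$$
\int_0^{\bar r}\phi(t,r)\,\omega(\mathrm dr)\le\log\tfrac32+\frac C{\log(1/\bar r)} .
$$
By Fubini's theorem, for large $n$ and every $\mu$,
$$
\min_{\sqrt{\varepsilon_n}\le r\le\bar r}\int\phi(nh,r)\,\mu(\mathrm dh)\le\frac{\log\frac32+C/\log(1/\bar r)}{\log\log(1/\varepsilon_n)-\log2-\log\log(1/\bar r)},\tag{7}
$$
where the denominator is $\omega([\sqrt{\varepsilon_n},\bar r])$. For large $n$, all $r$ in this range are admissible and satisfy $nr^2\ge\sqrt n$. Insert (7) into (6), let $n\to\infty$, and then let $\bar r\to0$. The claim for $\Gamma_n(0)$ follows from $\Gamma_n(0)\le\Gamma_n(n^{-1/2})$.

*Fourth statement.* We may assume $\varepsilon_n\ge n^{-1/2}$. We use a gliding hump construction in the original coordinates. Let $Q$ be a closed ball around $x_\star$ on which $U$ is continuous, $x_\star$ is its only minimizer, and $\pi_0\ge c$.

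We construct $n_1<n_2<\dots$ and nonzero smooth functions $g_j$ with compact support in $Q\setminus\{x_\star\}$. Write $\|\cdot\|_{(j)}$, $\mathrm{Var}_{(j)}$ and $\mathcal E_{(j)}$ for the $L^2$-norm, variance and Dirichlet form at index $n_j$. We require:

- (a) $\mathcal E_{(j)}(g_j)\le4^{-j}\|g_j\|_{(j)}^2$ and $\mathrm{Var}_{(j)}(g_j)\ge\frac12\|g_j\|_{(j)}^2$;
- (b) $\|g_1+\dots+g_{j-1}\|_{(j)}\le2^{-j}\|g_j\|_{(j)}$;
- (c) $\|g_j\|_{C^j}=2^{-j}\min\{1,\|g_1\|_{(1)},\dots,\|g_{j-1}\|_{(j-1)}\}$.

Suppose that $g_1,\dots,g_{j-1}$ are given. There is $\eta>0$ with $U\ge U(x_\star)+2\eta$ on their supports. Let $r(n)$ attain the minimum in (7) for $\mu=\mu_n$, and let $g$ be the positive multiple of $f_{r(n)}\circ T_n^{-1}$ normalized as in (c). By Proposition 6 and (7), it satisfies (a) for large $n$.

The points in the support of $g$ have distance of order $r(n)$ from $x_n$, while $|x_n-x_\star|=o(r(n))$. For small $\bar r$ and large $n$, the support therefore lies in $Q\setminus\{x_\star\}$, and $U\le U(x_\star)+\eta$ on it. The $C^j$-norm of $f_{r(n)}\circ T_n^{-1}$ is $\mathcal O(n^j)$, and this function equals one on a set of volume at least $cn^{-d}$. Thus, for fixed $j$,
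$$
\frac{\pi_n\big((g_1+\dots+g_{j-1})^2\big)}{\pi_n(g^2)}=\mathcal O\big(n^{2j+d}e^{-\eta n}\big).
$$
So (b) also holds for large $n$. Take such an $n$ as $n_j$ and put $g_j=g$.

By (c), $f=\sum_jg_j$ belongs to $C_c^\infty(\mathbb R^d)$. By (b) and (c), $\|f-g_j\|_{(j)}\le2^{1-j}\|g_j\|_{(j)}$. The square roots of $\mathcal E_{(j)}$ and $\mathrm{Var}_{(j)}$ are seminorms bounded by $\|\cdot\|_{(j)}$. Hence (a) gives $\mathcal E_{(j)}(f)/\mathrm{Var}_{(j)}(f)\to0$, and (2) with $g=f$ proves the claim. ∎

**Remark 8 (Linear manifolds).** The paper [14] also covers a Gaussian prior together with a potential that depends only on the projection of $x$ onto a subspace $\mathcal X$. In that case $\mathcal L_n\propto e^{-n\widetilde U_n}\pi_0$, where $\widetilde U_n$ is the second-order Taylor polynomial of $U$ at $x_n$. The acceptance probability then depends only on the $\mathcal X$-components, and the $\mathcal X$-component of the chain is the modified pCN chain of the marginal posterior. If this marginal satisfies Assumption 2, the test functions can be lifted to $\mathbb R^d$. So Theorem 7 with reference measure $\mathcal L_n$ holds in this setting too.

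### 4.2 Sharpness of the bounds

For the matching lower bounds we combine a Lyapunov function with a local Poincaré inequality. This method was developed for diffusions in [3] and for reversible chains in [2, 17], and it is applied to pCN in [9]. Our Lyapunov function is the inverse square root of the target density, as in [13]. The argument has three steps.

1. We estimate the drift of this function for all stepsizes simultaneously. The normalized drift is close to one well inside the window $r^{-2}\le nh\le r^{-3}$, and its negative part is negligible away from the mode.
2. We choose $\mu$ so that every window receives enough mass.
3. We control a neighborhood of the mode by the largest stepsize in the support of $\mu$.

#### 4.2.1 Global bounds on the potential

Let Assumptions 2 and 3 hold. We use the reference measures
$$
\mathcal G=\mathrm N(x_n,(1+\varepsilon)C_n)\in\mathcal N_n(\varepsilon),\qquad\varepsilon\in[0,1],
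$$
and the coordinates $x=x_n+\sqrt{1+\varepsilon}\,C_n^{1/2}z$, in which $\mathcal G=\mathrm N(0,I)$. The target is again written $\pi\propto e^{-W}$, with $W(z)=n[U_n(x)-U_n(x_n)]$. We put $\Psi(z)=W(z)-|z|^2/2$. For a state $z$ and a squared stepsize $h$ we abbreviate
$$
R=|z|,\qquad r=R/\sqrt n,\qquad t=nh,\qquad q=hR^2=tr^2 .
$$

**Proposition 9.** *There is a constant $r_2\ge1$ such that, for all $z$ and $\varepsilon\in[0,1]$,*

1. *$\|\nabla^2W(z)\|\le C$, $\;cR\le|\nabla W(z)|\le CR$, and $cR^2\le W(z)\le CR^2$;*
2. *$\Psi(0)=0$, $\nabla\Psi(0)=0$, and $\|\nabla^2\Psi(z)-\varepsilon I\|\le Cr$;*
3. *$z^\top\nabla\Psi(z)\ge0$ if $r\ge r_2/2$.*

*Proof.* The Hessians of the $U_n$ are uniformly bounded, which gives the upper bounds in the first statement. On a fixed ball around $x_\star$, the $U_n$ are uniformly strongly convex and have uniformly bounded third derivatives. Outside this ball,
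$$
|\nabla U(x)|\ge c(1+|x|),\qquad U(x)-U(x_\star)\ge c(1+|x|^2).
$$
For large $|x|$ these bounds follow from the growth condition. So $U$ attains its infimum, necessarily at $x_\star$ only, and compactness covers the remaining $x$. The prior changes the gradient by $\mathcal O((1+|x|)/n)$ and the value by $\mathcal O((1+|x|^2)/n)$. Hence the same bounds hold for $\nabla U_n$ and $U_n-U_n(x_n)$, and the first statement follows.

We have $\nabla^2\Psi(z)-\varepsilon I=\nabla^2W(z)-\nabla^2W(0)$. The second statement thus follows from the bound on third derivatives for small $r$, and from the bound on Hessians otherwise.

Finally, $z^\top\nabla W(z)=n(x-x_n)^\top\nabla U_n(x)$ and $|z|^2\le n(x-x_n)^\top H_n(x-x_n)$. Since $H_n\to H_\star$ and the inequality in Assumption 3 is strict, the first expression exceeds the second for large $|x|$, uniformly in large $n$. ∎

In particular, the Lebesgue density of $\pi$ is bounded above, and bounded below on each fixed ball, uniformly in $n$ and $\varepsilon$.

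Writing $K_h$ for the kernel in the present coordinates, define the *drift*
$$
D_h(z)=1-e^{-W(z)/2}\,\big(K_he^{W/2}\big)(z).
$$
It is uniformly bounded by Lemma 11 below. For a ball $B$ let
$$
\mathrm{Var}_B(f)=\min_{u\in\mathbb R}\int_B(f-u)^2\,\mathrm d\pi=\frac1{2\pi(B)}\iint_{B\times B}(f(z)-f(z'))^2\,\pi(\mathrm dz)\pi(\mathrm dz').
$$
Apply Lemma 17 to $f-u$, with the minimizing $u$, and integrate over $h$. For every finite measure $\lambda$ on $(0,1]$ and all $\ell,\ell'\ge0$, this gives the implication
$$
\int D_h\,\lambda(\mathrm dh)\ge\ell-\ell'\mathbf 1_B\quad\Longrightarrow\quad\ell\,\mathrm{Var}_\pi(f)\le\int\mathcal E_h(f)\,\lambda(\mathrm dh)+\ell'\,\mathrm{Var}_B(f).\tag{8}
$$

#### 4.2.2 Main result

**Theorem 10 (Optimal spectral gaps).** *Let Assumptions 2 and 3 hold.*

1. *For each fixed $k$ we have $\Gamma_{n,k}\asymp n^{-\beta_k}\log n$.*
2. *We have*
$$
\lim_{n\to\infty}\Gamma_n(0)\,\log\log n=\log\tfrac32 .
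$$
*If $n^{-1/2}\le\varepsilon_n\to0$, then also $\lim_n\Gamma_n(\varepsilon_n)\log\log(1/\varepsilon_n)=\log\frac32$.*

*Proof.* The upper bounds are contained in Theorem 7. For the lower bounds we use Lemmas 11–13, which are proved in the next subsection. They provide the constants $R_0$, $r_1$, $\theta_1$ and $c_0$.

*First statement.* Here $\varepsilon=0$, and constants may depend on $k$. Put
$$
\Lambda=n^{\beta_k},\qquad u_j=\Lambda\,(n^{-1/2}/\Lambda)^{(2/3)^j},\quad j=0,\dots,k.
$$
The $u_j$ are fixed powers of $n$, with $n^{-1/2}=u_0<\dots<u_k=1$ and $u_j^3=\Lambda u_{j-1}^2$. For $\theta\in(0,\theta_1]$ set
$$
\gamma=\frac{\theta\log n}\Lambda,\qquad t_j=\frac{\theta\log n}{u_j^3}=\frac\gamma{u_{j-1}^2},\qquad h_j=\frac{t_j}n,\qquad\mu=\frac1k\sum_{j=1}^k\delta_{h_j}.
$$
Then $h_j\le h_1=\gamma\le1$. We estimate the drift in three regions.

- If $R\le R_0$, then $D_{h_j}\ge-C\gamma$ for all $j$ by Lemma 12(a).
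- If $R\ge R_0$ and $r\le r_1$, then all $D_{h_j}$ are nonnegative by Lemma 12(b,c). Choose $j$ with $u_{j-1}\le r\le u_j$. For this stepsize $q\ge\gamma$ and $qr\le\theta\log n$. Hence $D_{h_j}\ge c\min\{\gamma,n^{-C\theta}\}$.
- If $r\ge r_1$, then $D_{h_k}\ge cn^{-C\theta}$ by Lemma 12(d). For $j<k$, Lemma 11(a) gives $D_{h_j}\ge-2^{d/2}\exp(-t_jr_1^2/8)$. This bound tends to zero faster than every power of $n$.

The constant in the exponent $C\theta$ does not depend on $\theta$. Fix $\theta$ with $C\theta<\beta_k$. Then $\int D_h\,\mu(\mathrm dh)\ge c\gamma-C\gamma\mathbf 1_B$ for $B=\{R\le R_0\}$. Lemma 13(a) gives $\gamma\,\mathrm{Var}_B(f)\le C\mathcal E_{h_1}(f)$. By (8),
$$
c\gamma\,\mathrm{Var}_\pi(f)\le C\int\mathcal E_h(f)\,\mu(\mathrm dh),
$$
so the gap is at least a constant times $n^{-\beta_k}\log n$.

*Second statement.* Let $\varepsilon=0$ or $\varepsilon=\varepsilon_n$, and put
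$$
\underline r=\max\{c_0\varepsilon,n^{-1/3}\},\qquad B=\{r\le\underline r\}.
$$
Then $\underline r\to0$, $\underline r^{-3}\le n$, and $B\supset\{R\le R_0\}$ for large $n$. Fix a large $t_*\ge3$. Let $\lambda$ be the image, under $t\mapsto t/n$, of the measure
$$
\frac{\mathrm dt}{t\log t}\quad\text{on }[t_*,\,\underline r^{-3}].
$$
We will use
$$
\mu=\frac{\lambda+M\delta_{1/n}+M\delta_1}{\Theta_n},\qquad\Theta_n=\log\log\underline r^{-3}-\log\log t_*+2M,\tag{9}
$$
where $M$ depends on $t_*$ but not on $n$. The constants $c,C$ below depend on neither $t_*$ nor $M$.

Let $R\ge R_0$. For $q\le1$, Lemma 12(b) gives $D_h\ge0$. For $q\ge1$ we use Lemma 11(a). If moreover $r\ge\underline r$, then $\varepsilon\le r/c_0$, and Lemma 11(b) gives $a_h\ge1-Crq$. Altogether,
$$
D_h\ge\mathbf 1_{\{r\ge\underline r\}}\mathbf 1_{\{1\le q\le1/r\}}(1-Crq)-2^{d/2}\,\mathbf 1_{\{q\ge1\}}e^{-q/8}.
$$
For $t\ge t_*$ we have $\frac{\mathrm dt}{t\log t}\le\frac{\mathrm dq}{q\log t_*}$. So the two negative terms have $\lambda$-integral at most $C/\log t_*$ in absolute value. If $\underline r\le r\le t_*^{-1/2}$, the window $r^{-2}\le t\le r^{-3}$ lies inside $[t_*,\underline r^{-3}]$ and has mass exactly $\log\frac32$. Therefore
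$$
\int D_h\,\lambda(\mathrm dh)\ge\log\tfrac32\cdot\mathbf 1_{\{\underline r\le r\le t_*^{-1/2}\}}-\frac C{\log t_*},\qquad R\ge R_0 .
$$
By Lemma 12(b,d), $D_{1/n}\ge c\min\{1,r^2\}$ for $R\ge R_0$. If $M\ge t_*/c$, then $MD_{1/n}$ is nonnegative for $R\ge R_0$ and at least $\log\frac32$ for $r\ge t_*^{-1/2}$.

For $R\le R_0$, Lemma 12(a) and $\int h\,\lambda(\mathrm dh)\le1$ give
$$
\int D_h\,\lambda(\mathrm dh)+MD_{1/n}\ge-C(1+M/n).
$$
Combining the regions, for large $n$ we have on all of $\mathbb R^d$
$$
\int D_h\,(\lambda+M\delta_{1/n})(\mathrm dh)\ge\ell-C\mathbf 1_B,\qquad\ell=\log\tfrac32-\frac C{\log t_*},
$$
and $\ell>0$ because $t_*$ is large. By Lemma 13(b), we can enlarge $M$ so that $C\,\mathrm{Var}_B(f)\le M\mathcal E_1(f)$. Then (8) yields
$$
\mathrm{gap}(K_{n,\mathcal G,\mu})\ge\ell/\Theta_n .
$$
For $\varepsilon=0$ we have $\Theta_n\sim\log\log n$. For $\varepsilon=\varepsilon_n\ge n^{-1/2}$ we have $c_0\varepsilon_n\le\underline r\le C\varepsilon_n^{2/3}$, so $\Theta_n\sim\log\log(1/\varepsilon_n)$. Let $n\to\infty$ and then $t_*\to\infty$. ∎

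#### 4.2.3 Auxiliary Results

We keep the assumptions and notation of Section 4.2.1.

**Estimates of the drift.** Let $Z'=\varrho z+\sqrt h\,\xi$ be the proposal from $z$, and put
$$
X=\tfrac12(|Z'|^2-|z|^2),\qquad Y=\Psi(Z')-\Psi(z).
$$
Then $W(Z')-W(z)=X+Y$, and
$$
a_h(z)=\mathbb E[1\wedge e^{-Y}],\qquad D_h(z)=\mathbb E\big[(1\wedge e^{-Y})(1-e^{(X+Y)/2})\big].\tag{10}
$$
A Gaussian integration gives
$$
\mathbb E\,e^{X/2}=(1-h/2)^{-d/2}\exp\Big(-\frac q{4(2-h)}\Big)\le2^{d/2}e^{-q/8}.\tag{11}
$$

**Lemma 11.** *There is $h_*>0$ such that:*

- *(a) $1\ge D_h\ge a_h-2^{d/2}e^{-q/8}$ everywhere;*
- *(b) $a_h\ge e^{-C(\varepsilon+r)q}$ if $q\ge1$;*
- *(c) $a_h\ge c$ if $r\ge r_2$ and $h\le\frac34$;*
- *(d) $D_h\ge c\,q\,e^{-Cq}-C\,h\,e^{Cq}$ if $h\le h_*$.*

*Proof.* (a) Use $(1\wedge e^{-Y})e^{Y/2}=e^{-|Y|/2}\le1$ in (10), and then (11).

(b) The condition $q\ge1$ implies $R\ge1$ and $\sqrt h\le hR$. So the segment from $z$ to $Z'$ has length at most $hR(1+|\xi|)$, and it lies in the centered ball of radius $R(1+|\xi|)$. On that ball, Proposition 9(2) gives $|\nabla\Psi|\le C(\varepsilon+r)R(1+|\xi|)^2$. Thus $\mathbb E|Y|\le C(\varepsilon+r)q$. By Jensen's inequality, $a_h\ge e^{-\mathbb E|Y|}$.

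(c) Here $\varrho\ge\frac12$, so $\Psi(\varrho z)\le\Psi(z)$ by Proposition 9(3). Since $\nabla^2\Psi$ is bounded,
$$
Y\le\sqrt h\,\xi^\top\nabla\Psi(\varrho z)+C|\xi|^2 .
$$
By the symmetry of $\xi$, we have $Y\le C$ with probability at least $\frac12\mathbb P(|\xi|\le1)$.

(d) Put $b=(1-\varrho)/h=1/(1+\varrho)$, so that $\frac12\le b\le\frac12+\frac h2$. Let $\Delta=\sqrt h\,\xi$. With respect to the law of $\Delta$, the increment $Z'-z$ has density $\exp(-b\,z^\top\Delta-b^2q/2)$. Define
$$
\Phi(u,x,y)=e^{-u}(1\wedge e^{-y})(1-e^{(x+y)/2})
$$
and
$$
X_0=z^\top\Delta,\quad X_1=X_0+\tfrac12|\Delta|^2,\quad Y_0=\nabla\Psi(z)^\top\Delta,\quad Y_1=\Psi(z+\Delta)-\Psi(z).
$$
Then (10) becomes
$$
D_h(z)=e^{-b^2q/2}\,\mathbb E\,\Phi(bX_0,X_1,Y_1).
$$

We compare the argument of $\Phi$ with $(X_0/2,X_0,Y_0)$. Let $S=\sqrt q\,|\xi|+h|\xi|^2$. By Proposition 9(1), both triples have norm at most $CS$, and they differ by at most $Ch(\sqrt q\,|\xi|+|\xi|^2)$. On the centered ball of radius $CS$, the function $\Phi$ is Lipschitz with constant $C'e^{C'S}$, for another constant $C'$. If $h_*$ is small, then $C'S\le Cq+|\xi|^2/4$. So exchanging the triples changes the expectation by at most $Che^{Cq}$.

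Put $G=X_0+Y_0=\nabla W(z)^\top\Delta$. Then
$$
\Phi(X_0/2,X_0,Y_0)=e^{-|Y_0|/2}(e^{-G/2}-1).
$$
By the symmetry $\Delta\mapsto-\Delta$, the expectation of this expression equals
$$
\mathbb E\big[e^{-|Y_0|/2}(\cosh(G/2)-1)\big]\ge\tfrac18e^{-C\sqrt q}\,\mathbb E\big[G^2\mathbf 1_{\{|\xi|\le1\}}\big]\ge c\,q\,e^{-C\sqrt q},
$$
where we used $|\nabla W(z)|\ge cR$. The claim follows from $\sqrt q\le1+q$ and $e^{-q/2}\le e^{-b^2q/2}\le1$. ∎

**Lemma 12.** *There are constants $R_0\ge1$, $r_1\in(0,1)$ and $\theta_1>0$ such that:*

- *(a) $D_h\ge-Ch$ if $R\le R_0$;*
- *(b) $D_h\ge cq$ if $R\ge R_0$ and $q\le1$;*
- *(c) $D_h\ge ce^{-Cqr}$ if $\varepsilon=0$, $R\ge R_0$, $r\le r_1$ and $q\ge1$;*
- *(d) $D_h\ge ce^{-Ct}$ if $r\ge r_1$ and $1\le t\le\theta_1\log n$.*

*Proof.* Let $C'$ and $c'$ be the constants in Lemma 11(b) and (c). Choose $q_1\ge1$ such that
$$
2^{d/2}e^{-q/8}\le\tfrac12\min\{c',e^{-q/16}\}\qquad\text{for }q\ge q_1.\tag{12}
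$$
Since $h=q/R^2$, Lemma 11(d) reads $D_h\ge qe^{-Cq}(c-CR^{-2}e^{2Cq})$. Put $\theta_0=1/(2C)$. If $q\le\theta_0\log R$, then $e^{2Cq}\le R$, and $h\le h_*$ holds automatically for large $R$. Hence there is $R_0$ with $\theta_0\log R_0\ge q_1$ and
$$
D_h\ge c\,q\,e^{-Cq}\qquad\text{if }R\ge R_0\text{ and }q\le\theta_0\log R.\tag{13}
$$

This proves (b), and also (c) for $q\le q_1$. Put $r_1=\min\{\frac12,\frac1{16C'}\}$. For $q\ge q_1$, statement (c) follows from Lemma 11(a,b) and (12), which give $D_h\ge\frac12e^{-C'qr}$.

In (a) we have $q\le R_0^2$. Use Lemma 11(d) if $h\le h_*$, and $D_h\ge-2^{d/2}$ otherwise.

In (d) we have $q\ge r_1^2$, and for large $n$ also $R\ge\max\{R_0,n^{1/4}\}$ and $h\le\frac34$. Take $\theta_1=\theta_0/(4r_2^2)$. If $r\le r_2$, then $q\le r_2^2t\le\theta_0\log R$, and (13) applies. If $r\ge r_2$ and $q\le q_1$, then (13) applies again. If $r\ge r_2$ and $q\ge q_1$, then Lemma 11(a,c) and (12) give $D_h\ge c'/2$. ∎

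**Poincaré inequalities near the mode.** On a fixed ball every stepsize can be used. The independence step $h=1$ controls a much larger ball.

**Lemma 13.** *There is $c_0>0$ such that, for all $f\in L^2_\pi$:*

- *(a) $h\,\mathrm{Var}_B(f)\le C\mathcal E_h(f)$ for $B=\{R\le R_0\}$ and all $h\in(0,1]$;*
- *(b) $\mathrm{Var}_B(f)\le C\mathcal E_1(f)$ for $B=\{r\le\max\{c_0\varepsilon,n^{-1/3}\}\}$.*

*Proof.* Both balls contain the unit ball, so $\pi(B)\ge c$.

(a) If $z,z'\in B$ and $|z-z'|\le\sqrt h$, then $|z'-\varrho z|\le(1+R_0)\sqrt h$. For such pairs the proposal density is at least $ch^{-d/2}$, and the acceptance probability is at least $c$. Thus $\mathcal E_h(f)\ge ch^{-d/2}J$, where
$$
J=\iint_{B\times B}\mathbf 1_{\{|z-z'|\le\sqrt h\}}(f(z)-f(z'))^2\,\mathrm dz\,\mathrm dz' .
$$
For arbitrary $z,z'\in B$, put $N=\lceil2R_0/\sqrt h\rceil$ and $z_j=z+\frac jN(z'-z)$. Then
$$
(f(z)-f(z'))^2\le N\sum_{j=0}^{N-1}(f(z_j)-f(z_{j+1}))^2 .
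$$
The linear map $(z,z')\mapsto(z_j,z_{j+1})$ has determinant $N^{-d}$, and it sends $B\times B$ into the domain of integration of $J$. Therefore
$$
\mathrm{Var}_B(f)\le CN^{d+2}J\le Ch^{-1}\mathcal E_h(f).
$$

(b) By Proposition 9(2), $\Psi(z)\ge(\varepsilon/2-C'r)R^2$ for a constant $C'$. Put $c_0=1/(2C')$. Then $\Psi\ge0$ if $r\le c_0\varepsilon$, and $\Psi\ge-C'nr^3\ge-C'$ if $r\le n^{-1/3}$. Since $\int e^{-W}\mathrm dz\ge c$, the density $w=\mathrm d\pi/\mathrm d\mathcal G$ is at most $C$ on $B$. Hence $w(z)\wedge w(z')\ge c\,w(z)w(z')$ on $B\times B$, and
$$
\mathcal E_1(f)=\frac12\iint(f(z)-f(z'))^2\,\big(w(z)\wedge w(z')\big)\,\mathcal G(\mathrm dz)\mathcal G(\mathrm dz')\ge c\,\mathrm{Var}_B(f).\qquad∎
$$

### 4.3 The random walk and linear quantities of interest

We continue with the notation of Section 4.2.1, for $\varepsilon=0$. The first statement shows that the targets in Theorem 10 are not hard to sample in themselves. For strongly convex potentials it already follows from [1, Theorem 1].

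**Proposition 14.** *Let Assumptions 2 and 3 hold and fix $s>0$. Then the MH kernels with proposal $\mathrm N(x,s^2C_n)$ have a robust spectral gap.*

*Proof.* Constants may depend on $s$. In standardized coordinates the proposal is $z+s\xi$. Put $G=W(z+s\xi)-W(z)$. The drift of $e^{W/2}$ is
$$
D(z)=\mathbb E\big[(1\wedge e^{-G})-e^{-|G|/2}\big]\ge-1 .
$$
We have $|G-s\nabla W(z)^\top\xi|\le C|\xi|^2$ and $|\nabla W(z)|\ge cR$. As $R\to\infty$, it follows that $|G|\to\infty$ in probability and $\mathbb P(G<0)\to\frac12$, uniformly in $n$. Thus $D\ge\frac14-2\cdot\mathbf 1_B$ for a fixed ball $B$. On $B\times B$ the proposal density and the acceptance probability are bounded below, so $\mathrm{Var}_B(f)\le C\mathcal E(f)$. Lemma 17 gives the claim, as in (8). ∎

The function in Theorem 7(4) is tailored to the algorithm. If the potential flattens sufficiently somewhere, then even the estimation of the posterior mean is affected.

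**Proposition 15.** *Let Assumptions 2 and 3 hold and fix $h\in(0,1]$. Suppose that some $x\in\mathbb R^d$ satisfies*
$$
h\,(x-x_\star)^\top H_\star(x-x_\star)>12\,(U(x)-U(x_\star)).\tag{14}
$$
*Then $\liminf_n\frac1n\log\tau_f(K_{n,\mathcal L_n,h})>0$ for every nonzero linear function $f$.*

*Proof.* Constants may depend on $h$, $x$ and $f$. Condition (14) is open, so we may assume $f(x)\ne f(x_\star)$. Since $W\ge0$, we have $-Y\le X+W(z)$. By (11),
$$
a_h(z)\le\mathbb E\,e^{-Y/2}\le2^{d/2}e^{W(z)/2-q/8}.
$$
Let $S$ be a small fixed ball around $x$ in the original coordinates. By Proposition 9(1), $\pi_n(S)\ge c\exp(-\sup_SW)$, $\pi_n(f)\to f(x_\star)$ and $\mathrm{Var}_{\pi_n}(f)\le C$. In particular $|\mathrm{Cov}_{\pi_n}(f,\mathbf 1_S)|\ge c\,\pi_n(S)$. Now (2) and (3), applied with $\mathbf 1_S$, give
$$
1+\tau_f\ge\frac{c\,\pi_n(S)}{\sup_Sa_h}\ge c\exp\Big(\tfrac18\inf_Sq-\tfrac32\sup_SW\Big).
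$$
By (14), the exponent is at least $cn$ if $S$ is small enough. ∎

For every $h$ there are strongly convex examples. Take $d=1$, a Gaussian prior, and $U(0)=U'(0)=0$. Choose a smooth $U''$ with values in $[h/12,2]$ such that $U''(0)=1$, $U'''(0)\ne0$, $U''=h/12$ on $[h/100,1]$, and $U''=2$ outside $[-2,2]$. Then $U(1)\le h/24+h/50<h/12$, so (14) holds at $x=1$.

## Appendix A. Two facts on reversible kernels

The first fact is due to Rudolf and Ullrich [15].

**Lemma 16.** *In the setting of Section 2, if $P$ is positive semi-definite on $L^2_\nu$, then $K$ is positive semi-definite on $L^2_\pi$. This applies to pCN proposals, to their mixtures over the stepsize, and to Gaussian random walk proposals.*

*Proof.* Dropping the nonnegative contribution of rejections gives
$$
\begin{aligned}
\langle f,Kf\rangle_\pi&\ge\iint f(x)f(y)\,\big(w(x)\wedge w(y)\big)\,P(x,\mathrm dy)\nu(\mathrm dx)\\
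&=\int_0^\infty\big\langle f\mathbf 1_{\{w>u\}},P(f\mathbf 1_{\{w>u\}})\big\rangle_\nu\,\mathrm du\ge0 .
\end{aligned}
$$
The pCN proposal with contraction factor $\varrho$ is the square of the self-adjoint pCN proposal with factor $\sqrt\varrho$. A Gaussian random walk proposal is the square of the one with half the covariance. Mixtures preserve positivity. ∎

The second fact is the basic inequality behind the Lyapunov criteria of [2, 17].

**Lemma 17.** *Let $K$ be $\pi$-reversible and let $V>0$ be measurable. If $D=1-KV/V$ is bounded, then $\mathcal E(f)\ge\pi(Df^2)$ for all $f\in L^2_\pi$.*

*Proof.* Integrate the inequality
$$
2f(x)f(y)\le f(x)^2\frac{V(y)}{V(x)}+f(y)^2\frac{V(x)}{V(y)}
$$
against the symmetric measure $K(x,\mathrm dy)\pi(\mathrm dx)$. This gives $\langle f,Kf\rangle_\pi\le\pi(f^2\,KV/V)$. ∎
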